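\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LBE}{L_{\mathrm{BE}}}

\begin{document}

\title{Credit Overflow and Worst-Case Credit of Multiple AVB Classes in TSN with Standard Credit Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time-Sensitive Networking (TSN), latency bounds for Audio-Video-Bridging (AVB) traffic rest on an upper bound on the credit of the Credit-Based Shaper (CBS). With the standard behavior, credit keeps growing during guard bands and may overflow. We study a non-preemptive port with exclusive gating and any number of AVB classes. First, we prove a credit bound that holds for every Gate Control List (GCL) and is strictly smaller than the bound of Zhao, Pop, Zheng, Daigmorte and Boyer. Second, we give a necessary and sufficient condition for overflow. It assumes that best-effort frames may be as long as AVB frames, and that each open window, less the share reserved for higher classes, holds two maximal frames of the class. Third, we show that our bound is the exact worst-case credit if, in addition, the windows exceed an explicit length, the maximal frame lengths do not decrease towards lower priorities, and no higher class has too large an idle slope for its frame length. Finally, if the factor two in the window assumption is replaced by any smaller constant, deciding overflow is NP-hard when the number of classes is part of the input. The lower bounds allow arbitrary arrivals and arbitrarily short frames.
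\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{witched} Ethernet carries safety-critical traffic in vehicles, aircraft and factories, where delays have to be proved before deployment. Time-Sensitive Networking (TSN)~\cite{Q} provides several schedulers for this purpose. In the TSN/GCL+CBS architecture, a Gate Control List (GCL) reserves time slots for Scheduled Traffic (ST). The remaining time is shared by Audio-Video-Bridging (AVB) classes, each regulated by a Credit-Based Shaper (CBS), and by Best-Effort (BE) traffic. The latency of the usual service curve of an AVB class grows linearly with the bound used for its credit.

A frame may not start if it would still be on the link when its gate closes. This creates a guard band before each ST slot. The standard lets a waiting class gain credit during the guard band, whereas most analyses assume that the credit is frozen there.

For ports without gates, Cao et al.~\cite{Cao} analyzed any number of classes through a bound on the minimum total credit of the higher classes, and gave conditions for tightness. Zhao et al.~\cite{Zhao18} treated two classes with gates and frozen credit. Mohammadpour et al.~\cite{Moh} improved the credit bounds in the frozen setting and proved them tight for the two highest classes. None of these results accounts for credit gained in guard bands. Daigmorte and Boyer~\cite{DB} showed by examples that such credit can overflow.

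The closest work is that of Zhao, Pop, Zheng, Daigmorte and Boyer~\cite{Zhao20}, whose analysis is also used in the later comparison~\cite{Zhao22}. Their Theorem~3(i) bounds the credit of any number of classes under the standard behavior. It replaces the guard bands by an affine envelope, and it charges each class with the longest frame among that class and all higher ones. We know of no sharper bound for this behavior, no tightness result, and no exact description of the idle slopes that avoid overflow.

This paper makes four contributions.
\begin{itemize}
\item We prove a credit bound for every GCL (Theorem~\ref{th:bound}). It is strictly smaller than that of~\cite{Zhao20} (Corollary~\ref{cor:linear}), and it is finite for some ports that~\cite{Zhao20} does not cover.
\item We determine exactly when credit can overflow, provided that BE frames may be as long as AVB frames and that the windows satisfy the two-frame condition~\eqref{eq:two} (Theorem~\ref{th:overflow}). There is one linear inequality per class, and it involves only the frame length of that class.
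\item We show that the bound is the exact worst case for long windows, ordered frame lengths and idle slopes satisfying~\eqref{eq:slopes} (Theorem~\ref{th:exact}). This covers loads at which credit builds up over many windows.
\item We show that deciding overflow is NP-hard, for an unrestricted number of classes, once the constant $2$ in~\eqref{eq:two} is lowered (Theorem~\ref{th:hard}).
\end{itemize}

Sects.~\ref{sec:model} and~\ref{sec:port} define the traffic and the port, and Sect.~\ref{sec:nc} recalls service curves. Sect.~\ref{sec:analysis} contains the theorems and their proofs. Sect.~\ref{sec:num} compares the bounds on examples, and Sect.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

We consider one output port and normalize its rate to $1$, so that frame lengths and credits are measured in units of time. There are $n$ AVB classes, numbered by decreasing priority, and BE traffic has the lowest priority. Class $j$ has idle slope $a_j>0$ and send slope $a_j-1$. We write $A_j=a_1+\dots+a_j$ and $A_0=0$, and assume $A_n<1$.

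Frames of class $j$ have any length in $(0,L_j]$, and BE frames have any length in $(0,\LBE]$. Arrivals are arbitrary, with finitely many in any bounded interval. The port starts empty with zero credits. Let $c_j(t)$ be the credit of class $j$, and let $c_j^*$ be its supremum over all times and all arrival patterns. Class $j$ \emph{can overflow} if $c_j^*=\infty$.

Like the bounds of~\cite{Moh,Zhao20}, the quantity $c_j^*$ depends on the traffic only through the maximal frame lengths. Our upper bounds remain valid under arrival constraints or a minimum frame length. Our lower bounds use the freedom of the model.

\section{TSN/GCL+CBS Output Port}
\label{sec:port}

As in~\cite{Zhao20}, transmission is non-preemptive and gating is exclusive: all AVB and BE gates are closed during ST slots and open otherwise. No credit changes while these gates are closed, so we delete the ST slots from the time axis. What remains is a sequence of \emph{windows} $[t_{k-1},t_k)$, $k\ge1$, of lengths $w_k$. The GCL has $N$ windows per period, so $w_{k+N}=w_k$. We put $T=w_1+\dots+w_N$. A frame \emph{fits} at time $u\in[t_{k-1},t_k)$ if its length is at most $t_k-u$.

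Queues are FIFO, and the standard behavior is as follows.
\begin{enumerate}
\item When the link is free, it selects the highest class that has non-negative credit and a head frame that fits. If there is none, a BE frame that fits is selected.
\item The credit $c_j$ has slope $a_j-1$ while class $j$ transmits. At other times it has slope $a_j$ if the queue is non-empty or $c_j<0$, and slope $0$ otherwise.
\item A positive credit is reset to zero when the class has no frame queued or in transmission.
\end{enumerate}
At a given instant, resets precede selection. A frame arriving at that instant may be enqueued before both or \emph{just after} both. We mean the former unless we say otherwise.

These rules give, for $s\le t$,
\begin{equation}\label{eq:balance}
c_j(t)-c_j(s)\le a_j(t-s)-\text{(time class $j$ transmits in $[s,t]$)}.
\end{equation}
We call the difference between the two sides \emph{lost credit}. Credit is lost only when it is reset or held at zero.

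\section{Network Calculus Background}
\label{sec:nc}

Let $R(t)$ and $R^*(t)$ be the data of a class that have arrived and departed before real time $t$. The port offers the min-plus service curve $\beta$ if
\[
R^*(t)\ge\inf_{0\le s\le t}\{R(s)+\beta(t-s)\}\qquad\text{for all }t.
\]
The delay of the class is then at most the horizontal deviation between its arrival curve and $\beta$~\cite{LT}.

\section{Worst-case Analysis for AVB Traffic}
\label{sec:analysis}

\subsection{Service Curve}

We recall from~\cite{Zhao18,Zhao20} how a credit bound becomes a latency bound. Let $o(\tau)$ be the least open time in a real-time interval of length $\tau$. If $c_i^*\le U$, then class $i$ is offered
\begin{equation}\label{eq:service}
\beta_i(\tau)=\max\{0,\ a_i\,o(\tau)-U\}.
\end{equation}
Indeed, let $s\le t$ be the last instant at which the class has no frame and zero credit. Then $R^*(s)=R(s)$ and no credit is lost after $s$, so $R^*(t)-R(s)\ge a_i\,o(t-s)-c_i(t)$. Every improvement of $U$ therefore carries over to the service curve.

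\subsection{Bounding the Credit for Every GCL}

Fix a class $i$ and write
\[
a=A_{i-1},\qquad \lambda=\frac{a_i}{1-a},\qquad B=\max\{\LBE,L_{i+1},\dots,L_n\},
\qquad S=\sum_{j<i}c_j,\qquad \Phi=S+c_i .
\]
For $J\subseteq\{1,\dots,i\}$ and $b=\sum_{j\in J}a_j$, let $\nu_J=(A_i-b)/(1-b)$, so that $0\le\nu_J\le A_i$. Let $J(z)=\{j\le i: L_j<z\}$. Define
\begin{align}
M&=\sum_{j<i}(1-a_j)L_j-\sum_{j<k<i}\min\{a_jL_k,\ a_kL_j\},\\
\kappa(g)&=M-\sum_{j<i}\min\{a_jg,\ (1-A_i)L_j\},\\
\alpha(g)&=\max_{0\le z\le g}\{A_iz+\nu_{J(z)}B\}.
\end{align}
The last maximum is attained at $g$ or at some $L_j\le g$. The number $-M$ is the minimum total credit of Cao et al.~\cite{Cao}, written in closed form. The terms $\alpha$ and $\kappa$ will account for the first and the last guard band in a period of positive credit.

\begin{theorem}[Credit bound]\label{th:bound}
Let $0\le r<i$ and $K\ge c_1^*+\dots+c_r^*$, with $K=0$ if $r=0$. Put
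\[
g_k=\min\Big\{w_k,\ \max_{r<j\le i}L_j\Big\},\qquad d_k=g_k-(1-A_i)w_k,
\]
and
\begin{align*}
E(p,q)&=\lambda\Big(K+B+M+\sum_{k=p}^q g_k\Big)&&(p\le q),\\
F(p,q)&=K+\alpha(g_p)+\kappa(g_q)+\sum_{k=p+1}^q d_k&&(p<q),
\end{align*}
with $F(p,p)=\infty$. Then, for every GCL,
\begin{equation}\label{eq:bound}
c_i^*\le U_{i,r}:=\sup_{p\le q}\ \min\{E(p,q),F(p,q)\}.
\end{equation}
\end{theorem}

The choice $r=0$ uses the guard bands of~\cite{Zhao20}. A larger $r$ ignores the frame lengths of classes $1,\dots,r$ in the guard bands, and pays for their credit once through $K$.

If $K$ is finite and $d_1+\dots+d_N\le0$, then $U_{i,r}$ is finite. Adding periods to $q$ changes $E$ and $F$ linearly, so it suffices to examine $O(N^2)$ pairs $(p,q)$ and intersect two lines for each.

We call \emph{waste} the time during which none of the classes $1,\dots,i$ transmits. Let $Z(s,t)$ be the waste in $[s,t]$. Summing~\eqref{eq:balance} gives
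\begin{equation}\label{eq:phi}
\Phi(t)-\Phi(s)\le Z(s,t)-(1-A_i)(t-s).
\end{equation}
We also use the weighted sum $P_J=\sum_{j\le i,\,j\notin J}c_j+\nu_J\sum_{j\in J}c_j$. Its weighted idle slopes add up to $A_i-b+\nu_Jb=\nu_J$, and each weight is at least $\nu_J$. Hence $P_J$ cannot increase while one of the classes $1,\dots,i$ transmits, and
\begin{equation}\label{eq:weighted}
P_J(t)-P_J(s)\le\nu_J\,Z(s,t).
\end{equation}
For $J=\{1,\dots,i-1\}$ we get $P_J=c_i+\lambda S$, a combination implicit in~\cite{Moh,Zhao20}.

The next lemma extends the last-frame argument of~\cite{Cao} to intervals that contain waste.

\begin{lemma}\label{lem:debt}
Let $v\le t$, $z=Z(v,t)$, $X=t-v-z$ and $g\ge z$. Then
\begin{equation}\label{eq:debt}
A_iz-(1-A_i)X-S(t)\le A_ig+\kappa(g).
\end{equation}
In particular, $S(t)\ge-M$ for all $t$, and $M\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $j<i$. If $c_j(t)<0$, let $\tau_j$ be the start of the last frame of class $j$, and let $\ell_j\le L_j$ be the part of it sent by time $t$. We have $c_j(\tau_j)\ge0$. No credit is lost afterwards, since otherwise $c_j(t)\ge0$. Thus
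\[
-c_j(t)\le\ell_j-a_j(t-\tau_j).
\]
If $c_j(t)\ge0$, the same inequality holds with $\tau_j=t$ and $\ell_j=0$.

Order the classes by $\tau_j$, breaking ties arbitrarily, and denote this order by $\prec$. Let $I=\{j<i:\tau_j<v\}$. The last frames are disjoint from each other and from the waste. Therefore $t-\tau_j\ge\sum_{k\succeq j}\ell_k$, with a further $z$ on the right if $j\in I$. Also $X\ge\sum_{j\notin I}\ell_j$. So the left side of~\eqref{eq:debt} is at most
\[
\sum_{j}(1-a_j)\ell_j-\sum_{j\prec k}a_j\ell_k
+\Big(A_i-\sum_{j\in I}a_j\Big)z-(1-A_i)\sum_{j\notin I}\ell_j ,
\]
where all indices are below $i$.

The coefficient of each $\ell_k$ is at least $1-a-(1-A_i)=a_i>0$, and that of $z$ is positive. We may thus replace $\ell_k$ by $L_k$ and $z$ by $g$. Each pair $\{j,k\}$ then subtracts $a_jL_k$ or $a_kL_j$, and each $j$ subtracts $a_jg$ or $(1-A_i)L_j$. This proves~\eqref{eq:debt}.

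Taking $v=t$ and $g=0$ gives $S(t)\ge-M$, and $S(0)=0$ gives $M\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bound}]
Suppose $c_i(t)>0$. Let $s<t$ be the last instant at which $c_j\le0$ for all $r<j\le i$. It exists because the only jumps of a credit are resets from a positive value. For every $J$ we have $P_J(s)\le K$.

At each instant of $(s,t]$, one of the classes $r+1,\dots,i$ has positive credit and hence has a frame. A frame of priority below $i$ that started at or before $s$ causes at most $B$ waste after $s$. We call all other waste in $[s,t]$ \emph{guard waste}. Whenever the link idles or starts a frame of priority below $i$ in $(s,t]$, the head frame of a class with positive credit does not fit. Since no frame crosses the end of a window, the guard waste of window $k$ lies in $[t_k-g_k,t_k)$.

Let $p\le q$ be the first and last windows with a positive amount of guard waste. If there are none, take any $p=q$. Then $Z(s,t)\le B+\sum_{k=p}^qg_k$. Moreover $c_i(s)+\lambda S(s)\le\lambda K$. By~\eqref{eq:weighted} and $S(t)\ge-M$, we get $c_i(t)\le E(p,q)$.

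It remains to prove $c_i(t)\le F(p,q)$ when $p<q$.

\emph{First guard band.} Let the guard waste begin at $u$, and put $z=t_p-u\le g_p$ and $J=J(z)$. At $u$ the link is free and none of the classes $1,\dots,i$ starts. Any frame of a class in $J$ would fit, so $c_j(u)\le0$ for $j\in J$. As $Z(s,u)\le B$, we have $\Phi(u)\le P_J(u)\le K+\nu_JB$. Hence
\[
\Phi(t_p)\le K+\nu_JB+A_iz\le K+\alpha(g_p).
\]

\emph{Intermediate windows.} Put $v=t_q-g_q$, so that $t_p\le v\le t$. By~\eqref{eq:phi},
\[
\Phi(v)\le \Phi(t_p)+\sum_{k=p+1}^{q-1}g_k-(1-A_i)(v-t_p)
=\Phi(t_p)+\sum_{k=p+1}^{q}d_k-A_ig_q .
\]

\emph{Last guard band.} We have $Z(v,t)\le g_q$. By~\eqref{eq:phi} and Lemma~\ref{lem:debt},
\[
c_i(t)=\Phi(t)-S(t)\le\Phi(v)+A_ig_q+\kappa(g_q).
\]
The three estimates together give $c_i(t)\le F(p,q)$.
\end{IEEEproof}

We now compare with~\cite{Zhao20}. Call $(\sigma,\rho)$ an \emph{envelope} of the guard bands if
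\[
\sum_{k=p}^qg_k\le\sigma+\rho\,(t_q-t_p+g_p)\qquad\text{for all }p\le q.
\]
This forces $\rho>0$. In our notation, \cite[Theorem~3(i)]{Zhao20} takes an envelope for $r=0$ and gives
\begin{equation}\label{eq:old}
c_i^*\le\frac{a_i}{1-\rho-a}\Big(B+\sigma+\sum_{j<i}(1-a_j)L_j\Big).
\end{equation}
The non-overload assumption is written there as $\rho+A_{i-1}\le1$. The step of that proof which discards the transmissions of class $i$ needs $\rho+A_i\le1$, and Theorem~\ref{th:overflow} shows that the credit can be unbounded without it. We therefore read~\eqref{eq:old} under this stronger assumption.

\begin{corollary}\label{cor:linear}
For every envelope with $\rho+A_i\le1$,
\[
U_{i,r}\le\frac{a_i}{1-\rho-a}\big(K+(1-\rho)B+\sigma+M\big).
\]
In particular, $U_{i,0}$ is strictly smaller than the bound~\eqref{eq:old}, whichever such envelope is used.
\end{corollary}

\begin{IEEEproof}
Let $\mu=a_i/(1-\rho-a)\in(\lambda,1]$ and $\theta=(\mu-\lambda)/(1-\lambda)$. Then $(1-\theta)\lambda+\theta=\mu$ and $\theta(1-A_i)=\mu\rho$.

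For $p<q$ put $\Gamma=\sum_{k=p}^qg_k$ and $D=t_q-t_p+g_p$. From $\alpha(g)\le A_i(B+g)$ and $\kappa(g)\le M$ we get
\[
F(p,q)\le K+B+M+\Gamma-(1-A_i)(B+D).
\]
Hence
\[
\min\{E,F\}\le(1-\theta)E+\theta F\le\mu\big(K+(1-\rho)B+M+\Gamma-\rho D\big),
\]
and $\Gamma-\rho D\le\sigma$. For $p=q$, use $\lambda\le(1-\rho)\mu$ and $(1-\rho)g_p\le\sigma$. The last claim follows from $\rho B>0$ and $M\le\sum_{j<i}(1-a_j)L_j$.
\end{IEEEproof}

\subsection{Exact Condition for Credit Overflow}

Define
\[
\Lambda_i=\sup_{p\le q}\sum_{k=p+1}^q\big(L_i-(1-A_i)w_k\big).
\]

\begin{theorem}[Overflow]\label{th:overflow}
(i) For every GCL, $c_i^*$ is finite if $A_jT+\sum_{k=1}^N\min\{L_j,w_k\}\le T$ for all $j\le i$.

(ii) Suppose that, for all $j\le i$ and all $k$, we have $L_j\le\LBE$ and
\begin{equation}\label{eq:two}
(1-A_{j-1})\,w_k\ge2L_j .
\end{equation}
Then $c_i^*$ is finite if and only if
\begin{equation}\label{eq:criterion}
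A_j+\frac{NL_j}{T}\le1\qquad\text{for all }j\le i .
\end{equation}

(iii) Under the assumptions of (ii), $c_i^*\ge\Lambda_i$. If also $L_i=\max_{j\le i}L_j$, then
\[
\Lambda_i\le c_i^*\le U_{i,0}\le\Lambda_i+B+L_i+M.
\]
\end{theorem}

Under~\eqref{eq:two}, the bound~\eqref{eq:old} requires $A_i+N\max_{j\le i}L_j/T\le1$. Part (ii) shows that this requirement is exact when class $i$ has the longest frames, and gives the exact replacement otherwise. The error in (iii) does not depend on the GCL.

The lower bounds rest on the following lemma. It lets us prescribe how much each class sends without following the order of the frames.

\begin{lemma}\label{lem:clear}
Let the link be free at time $\tau$. For $j\le m$, let queue $j$ begin with frames of total length $y_j$. Put $D=\sum_{j\le m}y_j$ and $e_j=c_j(\tau)+a_jD-y_j$. Suppose that the current window lasts at least until $\tau+D$, and that nothing is added to these queues before then. Suppose also that each class $j\le m$ has $e_j=0$ and no other frame, except that class $m$ may instead have $e_m\ge0$ and at least one further frame.

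Then exactly the designated frames are sent in $[\tau,\tau+D]$, and $c_j(\tau+D)=e_j$ for all $j\le m$.
\end{lemma}

\begin{IEEEproof}
Suppose that only designated frames have been sent, without a gap, until a selection instant $\tau'<\tau+D$. Let $y'_j$ be the remaining amounts, and $D'=\sum_jy'_j=\tau+D-\tau'$. A class with $y'_j>0$ has lost no credit, so
\[
c_j(\tau')=e_j+y'_j-a_jD'.
\]
The sum over these classes is at least $(1-A_m)D'>0$. So one of them has positive credit, and its head frame fits. Every frame that is not designated is behind this frame or has lower priority. Hence a designated frame is selected, and the first claim follows by induction.

If a queue empties at $\tau'$, its credit is $-a_j(\tau+D-\tau')$, which rises to zero at $\tau+D$. Thus no credit is lost, and the second claim follows.
\end{IEEEproof}

We say that the port is \emph{ready with credit} $\varphi\ge0$ if the link is free, the classes $j<i$ have empty queues and zero credit, and class $i$ has credit $\varphi$ and a single frame, of length $L_i$. In our constructions, AVB classes below $i$ receive no traffic.

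We use Lemma~\ref{lem:clear} mostly in the following form, which we call a \emph{transit of length} $D$. Suppose that a BE frame occupies the end of window $k-1$. Suppose that, when it starts, classes $1,\dots,i$ have non-negative credit and at most one frame each. Compute their credits at $t_{k-1}$ assuming no loss. For $0<D<w_k$, put
\begin{equation}\label{eq:transit}
y_j=c_j(t_{k-1})+a_jD\ \ (j<i),\qquad
y_i=(1-a)D-S(t_{k-1}),\qquad
\varphi=\Phi(t_{k-1})-(1-A_i)D .
\end{equation}
Assume that $\varphi\ge0$, that $y_i\ge L_i$, and that each $y_j$ is at least the length of any frame already in queue $j$. Just after the BE frame starts, fill each queue $j$ up to $y_j$, and append a frame of length $L_i$ to queue $i$. Then no credit is lost before $t_{k-1}$. By Lemma~\ref{lem:clear}, the port is ready at $t_{k-1}+D$ with credit $\varphi$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:overflow}]
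(i) Apply Theorem~\ref{th:bound} to the classes $j=1,\dots,i$ in turn, each with $r=j-1$.

(iii) Fix $0<z<L_i$ and $p<q$. For $p\le k\le q$ put
\[
\varphi_k=\sum_{h=p+1}^k\big(z-(1-A_i)w_h\big).
\]
We show that $c_i^*\ge\varphi_q$. Moving $p$ forward to an index at which $\varphi_k$ is smallest does not decrease $\varphi_q$, so we may assume that all $\varphi_k\ge0$.

Leave the port empty until $t_p-z$, and then give class $i$ a frame of length $L_i$. The port is ready with credit $\varphi_p=0$.

Suppose it is ready at $t_{k-1}-z$ with credit $\varphi_{k-1}$. The frame of class $i$ does not fit, so we can start a BE frame of length $z$. In~\eqref{eq:transit} we then have $S(t_{k-1})=az$ and $\Phi(t_{k-1})=\varphi_{k-1}+A_iz$. For $D=w_k-z$ this gives $\varphi=\varphi_k$ and, by~\eqref{eq:two},
\[
y_i=(1-a)w_k-z\ge L_i .
\]
So the transit is possible, and the port is ready at $t_k-z$ with credit $\varphi_k$. By induction, $c_i^*\ge\varphi_q$. Letting $z\to L_i$ gives $c_i^*\ge\Lambda_i$.

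If $L_i=\max_{j\le i}L_j$, then $g_k=L_i$ for $r=0$. The upper estimate follows from $\lambda\le1$, $\alpha(L_i)\le B+L_i$ and $\kappa(L_i)\le M$.

(ii) Sufficiency is (i). Suppose that~\eqref{eq:criterion} fails for some $j\le i$. Then $\Lambda_j=\infty$, and the construction above gives class $j$ an arbitrarily large credit $\varphi$. This settles the case $j=i$.

If $j<i$, replace the frame appended in the last transit by a long supply of frames of length $\min\{L_i,L_j\}$. At the end of that transit, give class $i$ a frame of length $L_i$. Whenever this frame fits, so does the head frame of class $j$. Hence class $i$ cannot start while $c_j\ge0$, which lasts for a time of at least $\varphi$. Thus $c_i^*\ge a_i\varphi$ for arbitrarily large $\varphi$.
\end{IEEEproof}

\subsection{Exact Worst-case Credit for Long Windows}

\begin{theorem}[Exact credit]\label{th:exact}
Suppose that $L_1\le\dots\le L_i\le B=\LBE$, that
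\begin{equation}\label{eq:slopes}
a_j(L_1+\dots+L_i)\le L_j\qquad\text{for all }j<i,
\end{equation}
and that every window has length at least
\[
W=\frac{L_i+M}{1-a}+D_0,\qquad\text{where}\quad
D_0=\max\Big\{\frac{(1+2a)B}{1-a},\ \frac{L_1}{a_1},\dots,\frac{L_{i-1}}{a_{i-1}}\Big\}.
\]
Then, with the value $\infty$ allowed,
\begin{equation}\label{eq:exact}
c_i^*=U_{i,0}=\max\Big\{\lambda(B+L_i+M),\ \ \alpha(L_i)+\kappa(L_i)+\sup_{p<q}\sum_{k=p+1}^q\big(L_i-(1-A_i)w_k\big)\Big\}.
\end{equation}
\end{theorem}

None of the assumptions involves $a_i$, so~\eqref{eq:exact} holds from light load up to overflow. For equal frame lengths, \eqref{eq:slopes} says that $a_j\le1/i$ for $j<i$. For $i=1$ it is void, and $c_1^*=a_1(B+L_1)+\Lambda_1$ whenever $L_1\le B=\LBE$ and all $w_k\ge B+L_1$.

Condition~\eqref{eq:slopes} is of the same kind as the tightness condition used without gates in~\cite{Cao}. It allows the higher classes to attain the bound of Lemma~\ref{lem:debt}. The order of their frames below is Smith's ratio rule~\cite{Smith}, with the guard band as one more job.

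\begin{lemma}\label{lem:final}
Assume~\eqref{eq:slopes}, and let $0\le z\le L_i$ and $\varepsilon>0$. There is a finite schedule of frames of classes $j<i$ that consists of a run of length $Y'$, a pause of length $z$ and a run of length $Y''$, with the following properties. If these classes begin with zero credit and each frame arrives when it is due, then each frame starts with zero credit. The total lost credit $\ell$ is at most $\varepsilon$. With $Y=Y'+Y''$, the final value of $S$ satisfies
\begin{equation}\label{eq:final}
-S-(1-A_i)Y''=\kappa(z),\qquad (1-a)Y=az-S-\ell\le az+M .
\end{equation}
For $z=0$ we have $Y''=0$ and $Y=(M-\ell)/(1-a)$.
\end{lemma}

\begin{IEEEproof}
Let $\prec$ order the classes $j<i$ by non-increasing $L_j/a_j$. The schedule consists of rounds $R,R-1,\dots,0$. In round $h$ the classes send, in the order $\prec$, one frame each, of length $x_j^h$. Frames of length zero are omitted.

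Set $x_j^0=L_j$. The classes with $a_jz\le(1-A_i)L_j$ form an initial segment of $\prec$. Place the pause in round $0$, directly after this segment. For $h\ge1$ we require
\begin{equation}\label{eq:rounds}
x_j^h=a_j\Big(\sum_{k\succeq j}x_k^h+\sum_{k\prec j}x_k^{h-1}+z_j^h\Big),
\end{equation}
where $z_j^h=z$ if $h=1$ and class $j$ follows the pause in round $0$, and $z_j^h=0$ otherwise. If $x^{h-1}$ lies in the box $\prod_j[0,L_j]$, then by~\eqref{eq:slopes} the right side is a monotone continuous map of this box into itself. Iterating it from $0$ gives a solution $x^h$ in the box.

The bracket in~\eqref{eq:rounds} is the time between the starts of class $j$ in rounds $h$ and $h-1$. So its credit returns to zero exactly at each start. After its frame in round $0$, its credit does not rise beyond $a_j(\sum_{k<i}L_k+z)-L_j\le0$. A class therefore loses credit only before its turn in round $R$, and $\ell\le\sum_jx_j^R$.

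Put $b_k=\sum_{j\preceq k}a_j$. For $h\ge2$, summing~\eqref{eq:rounds} over $j$ gives
\[
\sum_k(1-b_k)x_k^h=\sum_k(a-b_k)x_k^{h-1}\le a\sum_k(1-b_k)x_k^{h-1}.
\]
Thus $x^h\to0$, and $\ell\le\varepsilon$ for large $R$.

At the end, $-c_j=L_j-a_j\sum_{k\succeq j}L_k$, less a further $a_jz$ if class $j$ precedes the pause. The other classes make up $Y''$. Since $a_jL_k\le a_kL_j$ for $j\prec k$, summing gives the first identity in~\eqref{eq:final}, and also $-S\le M$. The second identity is the credit balance $S=a(Y+z)-Y-\ell$. For $z=0$ all classes precede the pause, which gives the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Take $r=0$, so that $g_k=L_i$. Let $V_1$ and $V_2$ be the two terms of the maximum in~\eqref{eq:exact}. Theorem~\ref{th:bound} gives $c_i^*\le U_{i,0}\le\max\{V_1,V_2\}$. We construct scenarios that approach this value. Let $\varepsilon>0$ be small and put $z=L_i-\varepsilon$.

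\emph{The term $V_1$.} In an empty port, start a BE frame of length $B$ at time $t_p-z-B/(1-a)$. Just after, give class $i$ a frame of length $L_i$, and give each class $j<i$ frames of total length $a_jB/(1-a)$. By Lemma~\ref{lem:clear} with $m=i-1$, the port is ready at $t_p-z$.

Start a BE frame of length $z$, and just after give each class $j<i$ frames of total length $a_jz/(1-a)$. By Lemma~\ref{lem:clear}, the port is ready again at $t_p+az/(1-a)$. Now run the schedule of Lemma~\ref{lem:final} with a pause of length zero. Each part fits in its window, because $W\ge B/(1-a)+L_i$ and $W\ge(aL_i+M)/(1-a)$.

Class $i$ has waited for a time $(B+z+M-\ell)/(1-a)$. Letting $\varepsilon\to0$ gives $c_i^*\ge V_1$.

\emph{The term $V_2$.} We may assume $V_2>V_1$. The window assumption implies $(1-a)w_k\ge2L_i$, and hence~\eqref{eq:two}. So if $V_2=\infty$, Theorem~\ref{th:overflow}(iii) gives $c_i^*=\infty$.

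Otherwise, by periodicity, the supremum is attained at some $p<q$. Then $\sum_{h=p+1}^kd_h\ge0$ for $p<k<q$, or else $(k,q)$ would be a better pair. The maximum defining $\alpha(L_i)$ is attained at some $L_m$, where we take the least index $m$ with that length. Then $J(L_m)=\{1,\dots,m-1\}$. Put $b=A_{m-1}$ and $z_0=L_m-\varepsilon$.

\emph{Window $p$.} In an empty port, start a BE frame of length $B$ at time $t_p-z_0-B/(1-b)$, which lies in window $p$. Just after, give each class $j<m$ frames of total length $a_jB/(1-b)$, and give each of the classes $m,\dots,i$ one frame of length $L_m$. By Lemma~\ref{lem:clear}, the classes $j<m$ keep the link busy until $t_p-z_0$ and end with zero credit. The frames of length $L_m$ no longer fit, so we can start a BE frame of length $z_0$. With no loss during this frame,
\[
\Phi(t_p)=A_iz_0+\frac{A_i-b}{1-b}B=\alpha(L_i)-A_i\varepsilon,\qquad
S(t_p)=az_0+\frac{a-b}{1-b}B\le2aB .
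\]

\emph{Windows $p+1,\dots,q$.} In each window $k$ with $p<k<q$, make a transit of length $w_k-z$ and then send a BE frame of length $z$. In window $q$, take the schedule of Lemma~\ref{lem:final} with pause $z$. Make a transit of length $w_q-z-Y'$ and run that schedule. Its pause is $[t_q-z,t_q)$, where the frame of class $i$ does not fit. It ends at $t=t_q+Y''$, and $Y''\le W$.

We check that these transits are possible. By~\eqref{eq:final},
\begin{equation}\label{eq:length}
Y+z\le\frac{L_i+M}{1-a},
\end{equation}
so each transit has length $D\ge D_0$. Hence $y_j\ge a_jD\ge L_j$ for $j<i$. At the start of each of these windows $S\le2aB$, so $y_i\ge(1+2a)B-2aB\ge L_i$.

It remains to check $\varphi\ge0$. For $p<k<q$, as $\varepsilon\to0$, the value $\varphi$ in window $k$ tends to
\[
\alpha(L_i)-A_iL_i+\sum_{h=p+1}^kd_h\ \ge\ \nu_{J(L_i)}B\ >\ 0 .
\]
In window $q$ we have $\varphi=\Phi(t_{q-1})-(1-A_i)(w_q-z-Y')$. The two identities in~\eqref{eq:final} give
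\begin{equation}\label{eq:end}
\varphi+a_i(Y+z)=\Phi(t_{q-1})+z-(1-A_i)w_q+\kappa(z)-\ell .
\end{equation}
The right side tends to $V_2$. By~\eqref{eq:length}, the lower limit of $\varphi$ is at least $V_2-\lambda(L_i+M)>\lambda B>0$. So all transits are possible for small $\varepsilon$.

Class $i$ waits throughout the final schedule, so $c_i(t)$ is the left side of~\eqref{eq:end}. Therefore $c_i^*\ge V_2$.
\end{IEEEproof}

\subsection{Hardness for Shorter Windows}

Conditions~\eqref{eq:two} and~\eqref{eq:criterion} can be checked with $O(n+N)$ arithmetic operations. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test extends to all ports with a smaller constant in~\eqref{eq:two}.

\begin{theorem}[Hardness]\label{th:hard}
Fix a rational $\eta\in(0,1)$. Given a port with rational parameters, with $n$ part of the input, it is NP-hard to decide whether class $n$ can overflow. This holds even if $N=3$, $L_1\le\dots\le L_n=\LBE$, and $(1-A_{j-1})w_k\ge(2-\eta)L_j$ for all $j$ and $k$.
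\end{theorem}

\begin{IEEEproof}
We reduce from \textsc{Partition}, which is NP-complete~\cite{Karp}: given positive integers $b_1\le\dots\le b_m$ with sum $2b$, where $b$ is an integer, is there a subset with sum $b$? We may assume $b_m\le b$. Put
\[
x=1-\frac\eta2,\qquad \delta=\frac{\eta}{8b},\qquad w=1+x-\delta,\qquad T=\frac{128\,b}{\eta}.
\]
A period consists of a long window of length $T-2w$, followed by two short windows of length $w$. Let $n=m+1$ and
\[
L_j=\frac{x\,b_j}{b},\quad a_j=\frac{L_j}{T}\quad(j\le m),\qquad
L_n=\LBE=1,\quad a_n=1-\frac{2x+1+w}{T}.
\]
Then $A_m=2x/T$ and $(1-A_n)T=1+w$. Also $(1-A_m)w\ge w-4/T\ge2-\eta$, so the port has the stated properties. Below, waste and $\Phi$ refer to $i=n$.

\emph{Suppose that a partition exists.} Assign its two parts to the two short windows. In every period, class $j\le m$ receives one frame of length $L_j$ when its window opens. Since $a_jT=L_j$, its credit is zero at each arrival. These frames occupy the first $x$ time units of each short window and leave $1-\delta$.

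Class $n$ receives a frame of length $1$ at $1-\delta$ before the end of the first long window, and stays backlogged from then on. This frame cannot start until the next long window. In that window, let class $n$ send frames of total length $T-2w-(1-\delta)$, and let its next frame have length $1$. Repeat this in every period, with no BE traffic. In each cycle of length $T$ the credit $c_n$ first rises and then falls, with net change
\[
a_nT-(T-2w-1+\delta)=1-x-2\delta>0 .
\]
So the credit is never negative, the schedule is valid, and class $n$ overflows.

\emph{Suppose that no partition exists.} For $j\le m$, apply Corollary~\ref{cor:linear} with $r=0$, $\sigma=3$ and $\rho=3/T$. For these classes $B=1$, $M\le2$ and $1-\rho-A_j\ge1/2$, so $c_j^*\le12a_j$.

Consider the two short windows of one period, in any scenario. The last frame that class $j\le m$ sends in them starts with non-negative credit. So its earlier frames in them have total length at most $12a_j+2wa_j\le16a_j$. Over all $j\le m$, this is at most $32/T<1/(4b)$.

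Assign each class to the short window that contains its last frame, and arbitrarily if it sends none. As there is no partition, the integers $b_j$ assigned to one of the windows sum to at most $b-1$. In that window, say window $k$, the classes $j\le m$ transmit for less than
\begin{equation}\label{eq:short}
x-\frac xb+\frac1{4b}<x-\delta=w-1 .
\end{equation}

Now suppose that $c_n>0$ throughout the period. Let $z_h$ be the waste in window $h$. Waste can begin only when the head frame of class $n$ does not fit, so $z_h\le1$. We claim that $z_{k-1}+z_k\le w$. This is clear if $z_{k-1}=0$. Otherwise, class $n$ enters window $k$ with a head frame longer than $z_{k-1}$. By~\eqref{eq:short}, the higher classes release the link while more than one time unit remains. So this frame is sent in window $k$, and $z_k\le w-z_{k-1}$.

Window $k-1$ belongs to the same period, so the waste of the period is at most $1+w=(1-A_n)T$. By~\eqref{eq:phi}, $\Phi$ does not increase over such a period.

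A maximal interval on which $c_n>0$ begins with $\Phi\le12A_m$. Each initial part of it consists of such periods and at most two pieces of length at most $T$. Hence $c_n=\Phi-S\le12A_m+2T+M$ on it, and class $n$ cannot overflow.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab} evaluates the formulas for three ports with $\LBE=1$. For~\eqref{eq:old} we take $\rho$ to be the long-run guard band rate, as in~\cite{Zhao20}, together with the smallest valid $\sigma$.
\begin{itemize}
\item Port A has three classes with $L_j=1$ and idle slopes $0.3$, $0.2$, $0.1$. It has ten windows of length $10$, so $(\sigma,\rho)=(0.9,0.1)$.
\item Port B has the same classes, nine windows of length $3$ and one of length $73$, so $(\sigma,\rho)=(7.2,0.1)$.
\item Port C has two classes with $L_1=1$, $L_2=0.2$ and idle slopes $0.4$, $0.5$. It has one window of length $3$, so $(\sigma,\rho)=(2/3,1/3)$.
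\end{itemize}
We use $r=0$, except for class $2$ of port C, where $r=1$ and $K=0.8$.

\begin{table}[h]
\centering
\caption{Credit bounds under the standard behavior}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Port & Class & Bound~\eqref{eq:old} of~\cite{Zhao20} & Theorem~\ref{th:bound} & Exact by Theorem~\ref{th:exact}\\
\hline\hline
A & 1 & 0.633 & 0.600 & yes\\
A & 2 & 0.867 & 0.771 & yes\\
A & 3 & 0.850 & 0.660 & yes\\
\hline
B & 1 & 2.733 & 0.600 & yes\\
B & 2 & 2.967 & 0.900 & not covered\\
B & 3 & 2.425 & 1.260 & not covered\\
\hline
C & 1 & 1.000 & 0.800 & yes\\
C & 2 & not covered & 2.300 & not covered\\
\hline
\end{tabular}
\end{table}

The gain is largest for port B, where the guard bands are clustered. With $m$ windows of length $3$ and one long window such that $T=10(m+1)$, we get $\sigma=0.7m+0.9$. The bound~\eqref{eq:old} for class $1$ then grows linearly in $m$, while $c_1^*=0.6$ for all $m$.

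In port C, the bound~\eqref{eq:old} covers $a_2\le4/15$. Theorem~\ref{th:overflow} shows that the exact limit is $a_2\le8/15$, which doubles the reservation that can be certified.

\section{Conclusion}
\label{sec:concl}

For the standard credit behavior, we have given a credit bound that improves that of~\cite{Zhao20} for every GCL, and with it the service curve~\eqref{eq:service}. When BE frames may be as long as AVB frames and the windows satisfy~\eqref{eq:two}, overflow is decided by one inequality per class. Under the stronger assumptions of Theorem~\ref{th:exact}, the bound is the exact worst case.

Outside those assumptions we do not determine the exact credit. Theorem~\ref{th:hard} shows that the general problem is hard, but its proof uses an unbounded number of classes, whereas a TSN port has at most eight queues. The complexity for short windows and a fixed number of classes remains open, as does the effect of a minimum frame length.

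\end{document}
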